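# HOW MANY ITEMS PER BIN DOES AN OPTIMUM PACKING OF UNIFORMLY DISTRIBUTED ITEMS NEED?

Claude

*Autonomous unpublished manuscript*

## Abstract

Let n items with independent sizes, uniform on [0,1], be packed into unit bins. Let $K_n$ be the least k such that some optimum packing has at most k items in every bin. We show that

$$P\{K_n=2\}\to\frac2\pi\arcsin\frac1{\sqrt3}=0.3918\ldots,\qquad P\{K_n=3\}\to 0.6081\ldots$$

Thus the pairing algorithm of Lueker and Knödel is exactly optimal on about 39% of large instances, and with probability tending to one a limit of three items per bin costs no bins at all. Rhee showed that the expected cost of this limit is $o(n^{1/2})$ bins; we show that it tends to zero. The same results hold, with the appropriate argument in the arcsine, for every positive Lipschitz density on [0,1] that is symmetric about 1/2.

## 1. Introduction

Let X be a list of n items with sizes in (0,1]. Write OPT(X) for the least number of unit bins that hold them, and $B_k(X)$ for the least number when no bin may receive more than k items. We ask how large k must be before $B_k=\mathrm{OPT}$. For a random list we call this value $K_n$.

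For sizes uniform on [0,1], Frederickson [Fr80] found that pairing large items with small ones is asymptotically optimal. Knödel [Kn81] and Lueker [Lu82] reduced the expected number of bins to $n/2+O(n^{1/2})$. Lueker also proved that the optimum needs $n/2+\Omega(n^{1/2})$ bins on the average, and that first-fit-decreasing (FFD) and best-fit-decreasing (BFD) never do worse than his pairing algorithm BINPACK1. These bounds do not say how often anything is gained by using more than pairs.

The closest earlier work is that of Rhee [Rh93], whose result we quote from its abstract: $E[B_2-B_3]$ is of order $n^{1/2}$, while $E[B_3-\mathrm{OPT}]$ is of smaller order. Brandão and Pedroso [BP16] computed the least sufficient k for benchmark instances. We know of no earlier study of the distribution of $K_n$. It requires comparing two optima with no error at all. The usual linear programming relaxation is too coarse for this, since its additive error is unbounded in the worst case [Op26], even with three items per bin [Do26].

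Call a density p on [0,1] *admissible* if it is Lipschitz, $p(x)=p(1-x)$, and $p\ge p_0$ for some $p_0>0$. For n independent draws from such a density we prove that

$$E[B_3-\mathrm{OPT}]=O(n^{-1/16}\log^4 n),\qquad P\{B_2=\mathrm{OPT}\}\to\frac2\pi\arcsin\sqrt\theta,$$

where θ is the probability of the interval (1/3,2/3).

The second statement follows from a short random walk argument, given in Section 2. The first is the main result, and starts from an elementary exchange. Given bins {a,b,c,d} and {u,v}, with u slightly above a+b, we may try to replace them by {u,c,d} and {a,b,v}. There are two obstacles. The first bin may have no room to spare, and too many bins may need nearly the same u. Section 3 removes the first obstacle by shrinking all sizes toward 1/2. Section 4 removes the second by an extremal choice of packing and a sumset argument.

Unless we say otherwise, X consists of n independent draws from a distribution μ with admissible density p, n is large, and constants depend only on p. An item is *large* if it exceeds 1/2, and *small* otherwise. For an interval I, let X(I) be the number of items in I, and let $I^*=\{1-x:x\in I\}$.

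We use three facts, which are derived from standard results in the Appendix.

**Fact 1.** Let $\ell=\lceil\log^2 n\rceil$, and divide (1/4,1/2] into equal intervals $I_j=(t_{j-1},t_j]$, $1\le j\le \ell$. There are constants $C,c>0$ such that, with probability $1-O(n^{-2})$, the items are distinct and

(i) $|X(I)-n\mu(I)|\le C(\sqrt{n|I|\log n}+\log n)$ for every interval I;

(ii) $\sum_j \big(X(I_j)-X(I_j^*)\big)^+\ge c\sqrt{n\ell}$.

We call such a list *regular*. By symmetry, a regular list satisfies

$$|X(I)-X(I^*)|=O\big(\sqrt{n|I|\log n}+\log n\big)\quad\text{for every interval } I. \tag{1}$$

The other two facts concern dual feasible functions, a familiar tool in this subject [Lu83, CL91]. Let $\mathcal F$ be the set of nondecreasing $f:[0,1]\to[0,1]$ such that $f(x)+f(1-x)=1$ for all x, and $\sum f(z_i)\le1$ whenever $\sum z_i\le 1$. For a list Z of length |Z|, put

$$\Phi(Z)=\mathrm{OPT}(Z)-\frac{|Z|}2,\qquad \Lambda(Z)=\sup_{f\in\mathcal F}\ \sum_{z\in Z}\Big(f(z)-\frac12\Big).$$

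**Fact 2.** For every list Z, $\ 0\le\Phi(Z)-\Lambda(Z)=O(\log^2(|Z|+2))$.

**Fact 3.** Let ν be a continuous distribution on [0,1], symmetric about 1/2. There is a number $c_\nu$ such that, if Z consists of k independent draws from ν, then $E[\Lambda(Z)]=c_\nu\sqrt k+O(\log(k+2))$. Both $|c_\nu|$ and the implied constant are bounded independently of ν.

## 2. When two items per bin suffice

In this section μ may be any continuous distribution on [0,1] symmetric about 1/2. We ignore ties, which have probability zero.

BINPACK1 repeatedly gives the largest remaining item v a new bin, and adds the smallest remaining item u if it fits. It uses exactly $B_2$ bins. Indeed, if u does not fit, then v is alone in every packing. If u fits, then bins {v,u′} and {u,v′} may be replaced by {v,u} and {u′,v′}, where u′ or v′ may be absent.

We use the standard random walk for pairing (see [CL91]). Take the items in order of increasing distance from 1/2, and step +1 for a small item and −1 for a large one. This gives a simple symmetric random walk $S_0=0,S_1,\ldots,S_n$. Its value just after a small item x is

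$$S(x)=X([x,1/2])-X((1/2,1-x]).$$

Let N be the number of large items, let $J=X((1/3,2/3))$, and put

$$M=\max_{i\le n}S_i,\qquad M_0=\max_{i\le J}S_i,\qquad D=M-M_0 .$$

Let XFD be the number of bins used by either FFD or BFD.

**Lemma 1.** $\ \max\{0,(D-5)/6\}\le B_2-\mathrm{XFD}\le B_2-\mathrm{OPT}\le\lceil D/2\rceil$.

*Proof.* By the deficiency form of Hall's theorem, a maximum matching of small items with large ones leaves M small items unmatched. Any two small items fit together, so $B_2=N+\lceil M/2\rceil$.

Call a bin *extra* if it has no large item. If $M_0>0$, choose a small item $x>1/3$ with $S(x)=M_0$. A large item shares its bin with at most one item of [x,1/2], and with none if it exceeds 1−x. So at least $M_0$ of these items lie in extra bins, at most two to a bin. Hence $\mathrm{OPT}\ge N+\lceil M_0/2\rceil$, which gives the last inequality.

Now suppose that the greedy algorithm opens its e-th extra bin for the item x. Every large item of size at most 1−x then has a companion. So the extra bins hold at most S(x) items, counting x. Each earlier extra bin holds at least two, so $2e-1\le S(x)$. This gives Lueker's inequality $\mathrm{XFD}\le B_2$. It also shows that at most $\lceil M_0/2\rceil$ extra bins are opened by items exceeding 1/3.

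An earlier extra bin opened by an item of size at most 1/3 holds at least three items, since otherwise x would fit. Therefore $3(e-1)-\lceil M_0/2\rceil+1\le M$, and so $e\le M/2-(D-5)/6$. This bound also holds for e=0, and the lemma follows. ∎

**Theorem 1.** Let the sizes be independent draws from a continuous distribution μ on [0,1], symmetric about 1/2, and let $\theta=\mu((1/3,2/3))$. Then $P\{B_2=\mathrm{OPT}\}$ and $P\{B_2=\mathrm{XFD}\}$ both tend to $(2/\pi)\arcsin\sqrt\theta$. Moreover,

$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ P\{0<B_2-\mathrm{OPT}<\varepsilon\sqrt n\}=0 .$$

*Proof.* We have $D=G_n^+$, where $G_n=\max_{i\ge J}S_i-\max_{i\le J}S_i$. Since $J/n\to\theta$ in probability, Donsker's theorem shows that $G_n/\sqrt n$ converges in law to $G=\max_{[\theta,1]}W-\max_{[0,\theta]}W$, where W is Brownian motion.

Subtract W(θ) from both maxima and apply the reflection principle. This shows that G has the law of $\sqrt{1-\theta}\,|\xi_1|-\sqrt\theta\,|\xi_2|$, with $\xi_1,\xi_2$ independent standard normal variables. This law has no atoms. By rotational symmetry, $P\{G\le0\}=(2/\pi)\arcsin\sqrt\theta$, which is Lévy's arcsine law.

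By Lemma 1, the first two probabilities in the theorem lie between $P\{G_n\le0\}$ and $P\{G_n\le5\}$. The third is at most $P\{0<G_n<6\varepsilon\sqrt n+5\}$. ∎

## 3. Spare room at no cost

We return to admissible densities. Put

$$\gamma=(\log n)^{-4},\qquad q=\lceil n^{9/16}\rceil,\qquad \eta=6/q .$$

Let Y be the list of items of X in $[\gamma,1-\gamma]$, and let H be the number of items exceeding 1−γ. None of these H items can share a bin with another of them or with an item of Y. Hence

$$\mathrm{OPT}(X)\ge \mathrm{OPT}(Y)+H. \tag{2}$$

Call a bin *crowded* if it has at least three items, and call its items crowded too. A packing is *loose* if every crowded bin, say with k items, has load at most $1-(2k-3)/q$. We shall show that Y almost always has an optimum packing which is loose.

Form Y′ from Y by replacing each y with $\frac12+(1-\eta)(y-\frac12)$. If $k\ge2$ items of Y′ fit in a bin, the original items satisfy

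$$\sum\Big(y-\frac12\Big)\le\frac{1-k/2}{1-\eta}\le\Big(1-\frac k2\Big)(1+\eta).$$

Thus $\sum y\le1-3(k-2)/q$. Since $3(k-2)\ge2k-3$ for $k\ge3$, *every packing of Y′ gives a loose packing of Y*. In particular, $\mathrm{OPT}(Y')-\mathrm{OPT}(Y)$ is a nonnegative integer. To show that it is usually zero, it is enough to compare two expectations.

**Lemma 2.** $E[\mathrm{OPT}(Y')-\mathrm{OPT}(Y)]=O(n^{-1/16}\log^4n)$.

*Proof.* The items of Y′ lie in $[\gamma',1-\gamma']$, where $\gamma'=\gamma+\eta(\frac12-\gamma)$. Let Z be the list of items of Y in this interval. As in (2), OPT(Y) is at least OPT(Z) plus the number of large items of Y outside Z. By symmetry that number has mean $\frac12E[|Y|-|Z|]$. Hence $E[\Phi(Y)]\ge E[\Phi(Z)]$. Since |Y′|=|Y|, it suffices to bound $E[\Phi(Y')]-E[\Phi(Z)]$ from above.

Let $\rho\ge0$ be a function with integral $\|\rho\|\le1$. Say that a list has *rate* ρ if it arises from n independent trials, each of which yields an item in dx with probability ρ(x)dx, and yields nothing with probability $1-\|\rho\|$. The lists Z and Y′ have symmetric rates supported on $[\gamma',1-\gamma']$, namely

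$$\rho(x)=p(x),\qquad \rho'(x)=\frac1{1-\eta}\,p\Big(\frac12+\frac{x-1/2}{1-\eta}\Big).$$

Since p is admissible, $|\rho'-\rho|\le\varepsilon\rho$ for some $\varepsilon=O(\eta)$. Also $1-\|\rho\|\ge2p_0\gamma$, and $\varepsilon=o(\gamma)$. We may therefore introduce a third list Z″, of rate $\rho''=(1+\varepsilon)\rho$.

For one trial, the chi-square divergence of either ρ′ or ρ″ from ρ is at most $\varepsilon^2+\varepsilon^2/(1-\|\rho\|)=O(\eta^2/\gamma)$. This bounds the relative entropy, which adds over trials. By Pinsker's inequality, the laws of Y′ and Z″ are each within total variation distance

$$\tau=O(\eta\sqrt{n/\gamma})=O(n^{-1/16}\log^2n)$$

of the law of Z. Fact 2 now gives

$$E[\Phi(Y')]-E[\Phi(Z)]\le E[\Lambda(Y')]-E[\Lambda(Z)]+O(\tau\log^2n). \tag{3}$$

We can obtain Z″ from Y′ by repeating each empty trial with the rate $(\rho''-\rho')/(1-\|\rho'\|)$. This rate is symmetric. So, given Y′, the new items contribute mean zero to $\sum(f(z)-\frac12)$ for each fixed $f\in\mathcal F$. Taking the supremum over f yields

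$$E[\Lambda(Y')]\le E[\Lambda(Z'')]. \tag{4}$$

Finally, given their lengths, Z and Z″ both consist of independent draws from the distribution ν with density $\rho/\|\rho\|$. The error term in Fact 3 is a function of the length alone, and is $O(\log n)$. Therefore

$$E[\Lambda(Z'')]-E[\Lambda(Z)]=c_\nu\,E\big[\sqrt{|Z''|}-\sqrt{|Z|}\,\big]+O(\tau\log n). \tag{5}$$

Realize Z by keeping each item of Z″ with probability $1/(1+\varepsilon)$. Since $\sqrt a-\sqrt b\le(a-b)/\sqrt a$ for $a>b\ge0$, the expectation on the right of (5) lies between 0 and $\varepsilon\sqrt n=O(n^{-1/16})$. Combining (3), (4) and (5) proves the lemma. ∎

## 4. The repacking and its analysis

The three lemmas of this section are deterministic, and assume that X is regular. They convert a loose packing of Y into a packing of X with at most three items per bin. An item is *lone* if it has a bin to itself. A bin is *ordinary* if it consists of one large and one small item.

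We first arrange that the crowded items are few and well spread out.

**Lemma 3.** If Y has a loose packing into b bins, then it has a loose packing into at most b bins in which

(A) every interval of length 1/q contains at most $\kappa=O(\sqrt{(n/q)\log n})$ crowded items;

(B) all but $O(\sqrt{n\log n})$ items lie in ordinary bins.

*Proof.* Among loose packings into at most b bins, minimize first the number of crowded items, then their total size, and then the total size of the lone items. None of the following can occur.

a) *A crowded item a and a lone item v with $a+v\le1$.* We could move a to the bin of v.

b) *A crowded item a and a two-item bin {u,v} with $u<a\le1-v$.* We could exchange a and u.

c) *Distinct crowded items a, a′ with $1-1/q\le a+a'\le1$.* A crowded bin has load at most 1−3/q, so these items lie in different bins, with $k_1$ and $k_2$ items, say. Put a and a′ in one bin, and the other $k=k_1+k_2-2$ items in another. The latter has load at most
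$$2-\frac{2k_1-3}q-\frac{2k_2-3}q-\Big(1-\frac1q\Big)=1-\frac{2k-3}q .$$
The packing remains loose and has fewer crowded items.

d) *A lone item z and another item $u\le1-z$, where u is lone or lies in a two-item bin with a partner smaller than z.* We could move u to the bin of z.

To prove (A), let $a_1<\dots<a_r$ be the crowded items in an interval of length 1/q, and put $A=[a_1,a_r]$. Consider an item $v\ne a_1$ in $A^*$. Then $1-1/q\le a_1+v\le1$, so by (c) and (a) it is neither crowded nor lone. Its partner u satisfies $u\le1-v\le a_r$, and $u\ge a_1$ by (b). These partners are distinct uncrowded items of A. Hence $X(A)\ge r+X(A^*)-1$, and (1) bounds r.

To prove (B), let s be the number of lone items. If $s>0$, let z be the smallest of them. By (a) and (d), each item $u\ne z$ in $[\gamma,1-z]$ lies in a two-item bin with a partner in $[z,1-\gamma]$. The latter interval also contains all the lone items. So

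$$X([z,1-\gamma])\ge s+X([\gamma,1-z])-1,$$

and (1) gives $s=O(\sqrt{n\log n})$.

Let $N_Y$ be the number of large items in Y. There are at least $N_Y$ bins. Summing k−2 over the crowded bins, where k is the number of items in the bin, we get

$$\sum(k-2)\le|Y|-2N_Y+s=O(\sqrt{n\log n}).$$

As $k\le3(k-2)$, the number m of crowded items is $O(\sqrt{n\log n})$. A large item that is neither lone nor crowded lies in an ordinary bin. So at most $|Y|-2(N_Y-s-m)=O(\sqrt{n\log n})$ items lie outside ordinary bins. ∎

Next we break up all the bins with four or more items.

**Lemma 4.** If Y has a loose packing into b bins, then it has a packing into at most b bins that satisfies (B) and has at most three items per bin.

*Proof.* Start from the packing of Lemma 3, which has $m=O(\sqrt{n\log n})$ crowded items. Give each item the integer *weight* $w(x)=\lceil qx\rceil+1$, so that

$$\frac{w(x)-2}q<x\le\frac{w(x)-1}q .$$

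This has three consequences.

- A crowded bin of a loose packing has total weight at most q+3.
- Any three items of total weight at most q+3 fit in a bin.
- If $w(u)=w(x)+w(y)$, then $x+y<u$.

Thus a crowded bin may hand two items x, y to an uncrowded bin, in return for an item u of weight $w(x)+w(y)$. The uncrowded bin becomes lighter and ends with at most three items. The crowded bin keeps its total weight and has one item fewer. If it began with k items, then after k−3 exchanges it has three items, and they fit. Our task is to find a different uncrowded bin for every exchange.

We first plan the exchanges using only the weights. To *fuse* two numbers is to replace them by their sum, and we call that sum a *demand*. Let $L=\lfloor p_0n/(8q)\rfloor$. Treat the bins with at least four items one after another by the following procedure. Here R is the set of integers that earlier bins have demanded at least L times.

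```
procedure PLAN(R);
begin
   call one weight of the bin σ, and call the others fresh;
   while at least four numbers remain do
      begin
         let a and b be two of the fresh numbers;
         if σ+a is not in R then fuse a into σ
         else if σ+b is not in R then fuse b into σ
         else
            begin
               fuse a with b;
               if at least four numbers remain then fuse a+b into σ;
            end;
      end;
end;
```

Call a bin *exceptional* if it makes a demand in R. This can happen only in the last branch, where $\sigma+a$ and $\sigma+b$ both lie in R. If $a+b\in R$, then

$$2a=(a+b)+(\sigma+a)-(\sigma+b)\in R+R-R .$$

If $\sigma+a+b\in R$, then $b\in R-R$. Recall that a and b are weights of original items of the bin.

The set R only grows, so these inclusions also hold for its final value, which we now denote by R. Every exceptional bin therefore contains an item whose weight lies in one fixed set of at most $|R|^3+|R|^2$ integers. By (A), there are at most $2\kappa|R|^3$ exceptional bins. There are at most m demands in all, so

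$$|R|\le m/L=O(n^{1/16}\sqrt{\log n}).$$

A bin has at most 1/γ items. Hence any one integer is demanded at most $L+1/\gamma$ times by the bins that are not exceptional, and at most

$$2\kappa|R|^3/\gamma=O(n^{7/32}\,n^{3/16}\log^6n)=O(n^{13/32}\log^6n)$$

times by those that are. Since $L=\Theta(n^{14/32})$, no integer is demanded more than 2L times.

It remains to meet the demands. A demand j includes the weights of at least two items of its bin and omits at least two. Each weight is at least $q\gamma+1$, so $2q\gamma+2\le j\le q+1-2q\gamma$. The sizes of weight j thus form an interval of length 1/q inside $[\gamma,1-\gamma]$. By Fact 1(i) and (A), this interval contains at least $p_0n/(2q)\ge4L$ uncrowded items.

A set of demands with d distinct values has at most 2Ld members. There are at least 4Ld uncrowded items with these weights, and they occupy at least 2Ld bins. By Hall's theorem, each demand can be assigned its own uncrowded bin containing an item of the demanded weight. Carry out the exchanges as planned. At most m ordinary bins are disturbed, so (B) still holds. ∎

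Finally we restore the items that were set aside.

**Lemma 5.** Suppose Y has a packing into b bins that satisfies (B) and has at most three items per bin. Then X has a packing into at most b+H bins with at most three items per bin, in which $O(\sqrt{n\log n})$ bins have three items.

*Proof.* Give each item exceeding 1−γ a new bin, and match as many items below γ as possible with these items. By Hall's theorem and (1), the number left over is

$$r=O(\sqrt{n\gamma\log n})=O(\sqrt n/\log^{3/2}n).$$

We shall place these as third items in ordinary bins.

Let U and V be the sets of small and large items in the ordinary bins of the packing of Y. Put

$$h(t)=\#\{u\in U:u\le t\}-\#\{v\in V:1-v\le t\}.$$

Comparing the two lists in sorted order shows that U and V can be paired off into bins if and only if $h\ge0$ everywhere. In particular, $h\ge0$ at present.

Use the intervals $I_j$ of Fact 1. Let $\Delta_j=X(I_j)-X(I_j^*)$, and let $m_j$ count the items of $I_j$ outside ordinary bins. By (B), $\sum m_j=o(\sqrt{n\ell})$. So by Fact 1(ii) some j has

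$$\Delta_j-m_j\ge\tfrac c2\sqrt{n/\ell}=\Omega(\sqrt n/\log n).$$

The interval $[t_j-2\gamma,t_j]$ lies in $I_j$. For t in this interval, apply (1) to $(t,t_j]$ to get

$$h(t)\ \ge\ h(t)-h(t_{j-1})\ \ge\ \Delta_j-m_j-O(\sqrt{n\gamma\log n})\ \ge\ r .$$

By Fact 1(i) and (B), U has more than r items in $(t_j-2\gamma,\,t_j-\gamma]$. Attach the r leftover items to r of these, one each, and regard each combination as a single item of U. This lowers h by at most r, and only within $[t_j-2\gamma,t_j]$. So h remains nonnegative, and U and V can again be paired off. We have created r further bins with three items. ∎

Putting the pieces together, we obtain the main result.

**Theorem 2.** For n independent draws from an admissible density,

$$E[B_3-\mathrm{OPT}]=O(n^{-1/16}\log^4n).$$

With probability $1-O(n^{-1/16}\log^4n)$, some optimum packing has at most three items in every bin, and three items in only $O(\sqrt{n\log n})$ bins.

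*Proof.* Y has a loose packing into OPT(Y′) bins. If X is regular, Lemmas 4 and 5 give a packing of X of the stated form into at most OPT(Y′)+H bins. By (2), this exceeds OPT(X) by at most $\mathrm{OPT}(Y')-\mathrm{OPT}(Y)$. Irregular lists have probability $O(n^{-2})$ and contribute $O(1/n)$ to the expectation. Both claims now follow from Lemma 2, the second by Markov's inequality. ∎

**Corollary.** For n independent draws from an admissible density, with $\theta=\mu((1/3,2/3))$,

$$P\{K_n=2\}\to\frac2\pi\arcsin\sqrt\theta,\qquad P\{K_n=3\}\to1-\frac2\pi\arcsin\sqrt\theta .$$

For the uniform distribution, θ=1/3.

*Proof.* We have $K_n\ge2$ whenever there are two small items. Now apply Theorems 1 and 2. ∎

## 5. Other distributions

Theorem 1 needs only symmetry and continuity, but these do not suffice for Theorem 2. Fix $k\ge4$, let $A=(1/(k+1),1/k)$, and draw the sizes uniformly from $A\cup A^*$. A large item then has room for at most one companion, and any other bin has room for exactly k small items. So $B_j=N+\lceil M/j\rceil$ for $2\le j\le k$, and $\mathrm{OPT}=B_k$. Since $M\to\infty$ in probability, $P\{K_n=k\}\to1$.

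Symmetry cannot be dropped either. Suppose that a density gives [0,1/4] probability $\alpha>8/9$. Then $\mathrm{OPT}\le(1-3\alpha/4+o(1))n<n/3\le B_3$ with probability tending to one.

We do not know whether Theorem 2 holds for every symmetric density that is bounded away from zero. Nor do we know the true order of $P\{K_n\ge4\}$ for the uniform distribution.

## Appendix I.

*Proof of Fact 1.* For large enough C, Bernstein's inequality gives (i) for any one interval with failure probability $O(n^{-4})$. Apply this to the $O(n^2)$ intervals whose endpoints are multiples of 1/n. Any other interval lies between two of these (the inner one possibly empty) whose lengths differ by at most 2/n. Increasing C proves (i).

For (ii), note that $\Delta_j=X(I_j)-X(I_j^*)$ is a sum of n independent symmetric variables with values in $\{0,\pm1\}$. Its variance v is at least $p_0n/(2\ell)\ge1$, and its fourth moment is at most $v+3v^2\le4v^2$. By Hölder's inequality,

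$$E[\Delta_j^+]=\tfrac12E|\Delta_j|\ge\frac{v^{3/2}}{2(4v^2)^{1/2}}=\frac{\sqrt v}4 .$$

So $\sum\Delta_j^+$ has mean $\Omega(\sqrt{n\ell})$. Changing one item changes this sum by at most 2. By the bounded differences inequality [Mc89], the sum falls below half its mean with probability $e^{-\Omega(\ell)}=O(n^{-2})$. ∎

*Proof of Fact 2.* Assign nonnegative values y(z) to the sizes in Z so that every multiset of these sizes with total size at most 1 has total value at most 1. Let LP be the maximum of $\sum_{z\in Z}y(z)$. By duality this is the value of the configuration linear program. Karmarkar and Karp [KK82] proved that

$$\mathrm{LP}\le\mathrm{OPT}\le\mathrm{LP}+O(\log^2(|Z|+2)).$$

It suffices to show that $\mathrm{LP}=\Lambda(Z)+|Z|/2$.

Every $f\in\mathcal F$ gives a feasible assignment. For the converse we use a standard symmetrization (compare [CN07]). Take an optimal y, and let g(x) be the greatest value of a multiset of total size at most x. Then g is nondecreasing and superadditive, $g(1)\le1$, and $g(z)\ge y(z)$. Define

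$$f(x)=g(x)\ \ (x<\tfrac12),\qquad f(\tfrac12)=\tfrac12,\qquad f(x)=1-g(1-x)\ \ (x>\tfrac12).$$

Since $g(x)+g(1-x)\le1$, the function f is nondecreasing and $f\ge g$.

Consider positive sizes with sum at most 1. If all are below 1/2, their f-values total at most $g(1)\le1$. If exactly one of them, x, is at least 1/2, the others contribute at most $g(1-x)\le1-f(x)$. The remaining case is two sizes equal to 1/2, whose values total 1. Hence $f\in\mathcal F$. ∎

*Proof of Fact 3.* Write the items as $Q(u_i)$, where Q is the quantile function of ν and the $u_i$ are independent and uniform on (0,1). For $f\in\mathcal F$, let $g_f$ be the right-continuous version of $f\circ Q$. By symmetry, $\int_0^1g_f=1/2$. The $u_i$ are almost surely distinct, and the jumps of $g_f$ total at most 1. So $\sum(f(Q(u_i))-\frac12)$ differs by at most 1 from

$$\sum_i g_f(u_i)-\frac k2=\int_{(0,1)}\big(kt-\#\{i:u_i<t\}\big)\,dg_f(t).$$

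By the theorem of Komlós, Major and Tusnády [KMT75], the $u_i$ can be coupled with a Brownian bridge β so that

$$E\Big[\sup_t\big|kt-\#\{i:u_i<t\}-\sqrt k\,\beta(t)\big|\Big]=O(\log(k+2)).$$

Each measure $dg_f$ has mass at most 1. The fact follows with $c_\nu=E[\sup_f\int\beta\,dg_f]$, and $|c_\nu|\le E[\sup|\beta|]$. ∎
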